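# Limits of increasing iterate averaging for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Kroer and Goldfarb showed that averaging the iterates of the primal-dual algorithm or Mirror Prox with weights $t^q$ gives a saddle-point residual of at most $(q+1)\Omega/T$, where $\Omega$ measures the Bregman diameter of the domain. Uniform averaging needs only a bounded Bregman radius. We show that neither the diameter nor the factor $q+1$ can be improved. For the entropy, whose diameter is infinite, we find the exact limiting worst-case residual on matrix games for every weight profile: it is the $L^1$ distance from the profile to the nonincreasing functions. For weights $t^q$ this is $1-2^{-q}$ times the payoff range, so linear averaging can miss by half of that range after arbitrarily many iterations. On $2\times2$ games, for every steep symmetric distance-generating function, the worst-case residual of any nondecreasing weights is of the order of $1/T$ plus their distance from uniform. We also construct a single smooth problem in three variables on which the uniform average has residual $O(1/T)$, while the $t^q$-averages converge arbitrarily slowly for all $q>0$. In the Euclidean setup, the bound $(q+1)\Omega/T$ is asymptotically attained.

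## 1 Introduction

We study convex-concave problems $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal L(x,y)$ over compact convex sets. The quality of a point $z=(x,y)$ is its *saddle-point residual*
$$\epsilon_{\rm sad}(z)=\max_{y'\in\mathcal Y}\mathcal L(x,y')-\min_{x'\in\mathcal X}\mathcal L(x',y).$$
The primal-dual algorithm (PDA) [4] and Mirror Prox (MP) [9] generate points $z^1,z^2,\dots$ and report an average
$$\bar z_w=\sum_{t=1}^T w_tz^t,\qquad w\in\Delta^T,$$
where $\Delta^T$ is the probability simplex. For uniform weights the residual is $O(R/T)$. Here $R$ is the Bregman *radius*, the largest divergence from the initial point.

Gao, Kroer and Goldfarb [6] advocate *increasing iterate averaging schemes* (IIAS), in which $w$ is nondecreasing, and report large speedups in experiments. For $w_t\propto t^q$ they prove
$$\epsilon_{\rm sad}(\bar z_w)\le\frac{(q+1)\,\Omega}{T},\tag{1}$$
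where $\Omega$ measures the Bregman *diameter*. The weighted inequality for MP also appears in [1]. They regard a finite $\Omega$ as no more restrictive than the assumptions of [4], and argue this in the Euclidean setup. But the standard distance-generating function (DGF) for matrix games is the entropy, which has radius $\log n$ on $\Delta^n$ and infinite diameter. There (1) is vacuous. We show that no better analysis can repair this.

Two lines of earlier work are close to ours. In online learning, an infinite Bregman diameter can give mirror descent with varying stepsizes linear regret [10, 5]. Those losses are chosen by an adversary. Ours come from a fixed game, and the algorithm runs with a constant safe stepsize.

For games, Cai et al. [2] showed that the last iterate of optimistic multiplicative weights (OMWU) can have constant residual at arbitrarily late times. They later proved an $\Omega(1/\log T)$ bound for a random iterate [3], which Zou [12, Proposition 2] improved to a constant. See also [8] for best iterates and [7] for the Euclidean last iterate. We use the mechanism identified in [2]: a strategy that has done badly for a long time stays unplayed long after it becomes good. Our $2\times2$ game is of the same type as those in [2, 12]. Those results concern individual iterates, whose errors can cancel in an average, as they do in the uniform one. To our knowledge, it was not known which weighted averages keep a guarantee.

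**Summary of contributions.** First, we determine the limiting worst-case residual of entropic PDA and MP on matrix games for every weight profile, monotone or not (Theorem 1). It vanishes exactly for nonincreasing profiles. Second, we give matching finite-horizon bounds on $2\times2$ games for all nondecreasing weights and all steep symmetric DGFs (Theorem 2). An IIAS keeps the $O(1/T)$ rate only if its weights are within $O(1/T)$ of uniform. Third, while these games depend on the horizon, we construct one smooth problem on which the $t^q$-averages are slower than any prescribed rate (Theorem 3). Finally, we show that (1) is sharp in the Euclidean setup, constant included (Theorem 4).

**Organization.** Section 2 recalls the algorithms and proves an upper bound for arbitrary weights. Section 3 treats entropic matrix games. Section 4 extends the lower bound to other DGFs and to a fixed instance. Section 5 treats the Euclidean setup. Deferred proofs are in Appendix A.

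## 2 The primal-dual algorithm and Mirror Prox

**Problem setup and notation.** Let $\mathcal L(x,y)=f(x)+\langle Kx,y\rangle$, where $f$ is convex with $L_f$-Lipschitz gradient, and let $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. Each player has a DGF that is continuous on its domain and 1-strongly convex in its norm. We write $D$ for the Bregman divergences and for their sum on $\mathcal X\times\mathcal Y$, and set
$$P_z(\xi)=\arg\min_{z'}\{\langle\xi,z'\rangle+D(z',z)\}.$$
With stepsize $\tau$ and $\hat z^0=z^0$, the algorithms are
$$\begin{aligned}
\text{PDA:}\quad&x^t=P_{x^{t-1}}\big(\tau\nabla_x\mathcal L(x^{t-1},y^{t-1})\big),&&y^t=P_{y^{t-1}}\big(-\tau K(2x^t-x^{t-1})\big),\\
\text{MP:}\quad&z^t=P_{\hat z^{t-1}}\big(\tau F(\hat z^{t-1})\big),&&\hat z^t=P_{\hat z^{t-1}}\big(\tau F(z^t)\big).
\end{aligned}$$
All our results hold for each of the two. We always have $\tau L_f\le\frac12$ and $\tau\|K\|\le\frac12$, which implies the stepsize conditions of [4, 6, 9]. For PDA, the constant in (1) is
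$$\Omega=\sup_{z,z'}\{\tau^{-1}D(z,z')-\langle K(x-x'),y-y'\rangle\}.$$
For MP it is the same without the inner product. Let $R=\max_zD(z,z^0)$.

The following is the summed inequality in the proofs of the ergodic rates in [4, Theorem 1] and [9].

**Lemma 1.** *For all $t\ge1$ and $(x,y)\in\mathcal X\times\mathcal Y$,*
$$\sum_{s=1}^t\big(\mathcal L(x^s,y)-\mathcal L(x,y^s)\big)\le\frac{2R}\tau.$$

**Matrix games.** Here $\mathcal L(x,y)=\langle x,Ay\rangle$ on a product of simplices with the $\ell_1$ norm, and the entries of $A$ lie in an interval of length one. Adding a constant to $A$ changes neither iterates nor residuals. So we may assume $\|K\|\le\frac12$, and we fix any $\tau\in(0,1]$. Both players start from the uniform strategy. Let $E_n(w)$ be the supremum of $\epsilon_{\rm sad}(\bar z_w)$ over such games with at most $n$ strategies per player. Every point of such a game has residual at most 1.

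**Lemma 2.** *On a matrix game, $\epsilon_{\rm sad}(\bar z_w)$ is 1-Lipschitz in $w$ for the $\ell_1$ norm. For all $v_1\ge\dots\ge v_T\ge0$,*
$$\epsilon_{\rm sad}(\bar z_w)\le\|w-v\|_1+2Rv_1/\tau.$$

*Proof.* The residual is the maximum over $(x,y)$ of $\sum_tw_t\Gamma_t$, where $\Gamma_t=\mathcal L(x^t,y)-\mathcal L(x,y^t)\in[-1,1]$. This gives the first claim. With $v_{T+1}=0$, Lemma 1 gives
$$\sum_tv_t\Gamma_t=\sum_t(v_t-v_{t+1})\sum_{s\le t}\Gamma_s\le 2Rv_1/\tau.\qquad\square$$

A DGF $\psi$ on a simplex is *steep* if it is differentiable in the relative interior and its gradient blows up at the boundary. The entropy $\sum_ix_i\log x_i$ is steep. Write $\nabla\psi^*(\theta)=\arg\max_x\{\langle\theta,x\rangle-\psi(x)\}$, where $x$ ranges over the simplex.

**Lemma 3.** *For a steep DGF that is minimized at the uniform strategy,*
$$x^t=\nabla\psi^*\Big(-\tau A\Big(\sum_{s=1}^ty^s+a^t\Big)\Big),\qquad y^t=\nabla\psi^*\Big(\tau A^\top\Big(\sum_{s=1}^tx^s+b^t\Big)\Big),$$
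*where each of $a^t,b^t$ is a difference of two mixed strategies.*

*Proof.* All iterates are interior, so $P_x(\xi)=\nabla\psi^*(\theta-\xi)$ whenever $x=\nabla\psi^*(\theta)$. Summing the updates gives $a^t=y^0-y^t$ and $b^t=x^t-x^0$ for PDA. For MP it gives $a^t=\hat y^{t-1}-y^t$ and $b^t=\hat x^{t-1}-x^t$. $\square$

The lower bounds of Theorems 1 and 2 use only Lemma 3 and the continuity of the iterates in $A$. They therefore also hold for OMWU, where $a^t=y^{t-1}-y^t$ and $b^t=x^{t-1}-x^t$.

## 3 Matrix games with the entropy

Let $W$ be a probability density on $[0,1]$. A family of weights $w^{(T)}\in\Delta^T$ has *profile* $W$ if
$$\sum_{t=1}^T\Big|w^{(T)}_t-\int_{(t-1)/T}^{t/T}W\Big|\to0.$$
For example, $w_t\propto t^q$ has profile $(q+1)s^q$. Define
$$d(W)=\inf\{\|W-V\|_{L^1}:\ V\ge0\text{ nonincreasing}\}.$$

**Theorem 1.** *Let both players use the entropy, and let $w^{(T)}$ have profile $W$. Then*
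$$\limsup_{T\to\infty}E_n(w^{(T)})\le d(W)\ \text{ for every } n,\qquad\lim_{n\to\infty}\liminf_{T\to\infty}E_n(w^{(T)})=d(W).$$
*For $w_t\propto t^q$ with $q\ge0$, this value is $1-2^{-q}$.*

*Proof.* **Upper bound.** By truncation we may restrict to bounded $V$. Apply Lemma 2 with $v_t=\int_{(t-1)/T}^{t/T}V$. Then $v_1=O(1/T)$ and $R\le2\log n$, which gives the first claim.

If $W$ is nondecreasing, then
$$d(W)=\int_{1/2}^1W-\int_0^{1/2}W.$$
Indeed, $V\equiv W(\frac12)$ attains this value, and integrating $W-V$ against $\operatorname{sign}(s-\frac12)$ shows that no $V$ does better. For $W=(q+1)s^q$ the value is $1-2^{-q}$.

**The game.** Both sides of the lower bound are 1-Lipschitz in $W$. So assume that $W$ is constant on each of $k\ge2$ equal intervals, with masses $\omega_1,\dots,\omega_k$, and that $w_t=\int_{(t-1)/T}^{t/T}W$. By linear programming duality,
$$d(W)\le\min_{v_1\ge\dots\ge v_k\ge0}\|\omega-v\|_1=\max\{\langle\omega,g\rangle:\ \|g\|_\infty\le1,\ g_1+\dots+g_i\le0\ \ \forall i\}.$$
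Fix $\varepsilon\in(0,1)$, take a maximizer, and replace each $g_i$ by $(1-\varepsilon)g_i-\varepsilon$. Then
$$|g_i|\le1,\qquad g_1+\dots+g_i\le-\varepsilon i,\qquad\langle\omega,g\rangle\ge d(W)-2\varepsilon.\tag{2}$$

Let $M$ be a large integer and $\delta=k\log M/(\tau T)$. Each player has one strategy of type $0$, and $m_i=M^{i+(i+1)+\dots+k}$ identical strategies of type $i$ for $1\le i\le k$. The size of the game does not depend on $T$. The payoffs between types form the skew-symmetric matrix
$$B_{ij}=\delta(j-i),\qquad B_{i0}=-B_{0i}=g_i/2\quad(i,j\ge1),\qquad B_{00}=0.$$
We take $T\ge\log M$ so large that $\delta k\le\varepsilon/8$. Then all payoffs lie in $[-\frac12,\frac12]$.

**The trajectory.** We show that at time $t$ both players mostly play type $i(t)=\lceil kt/T\rceil$, and that they hardly ever play type 0. Let $X^t_i$ and $Y^t_i$ be their total probabilities on type $i$. Put $g_0=0$ and
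$$S_t=\sum_{s\le t}(X_0^s+Y_0^s).$$
Below, $C$ and the implied constants depend only on $k$.

For any distribution $Y$ on types and $1\le i<k$,
$$|(BY)_i-(BY)_{i+1}-\delta|\le2Y_0,\qquad(BY)_1-(BY)_0\le\delta k+\tfrac12\langle g,Y\rangle.$$
The second inequality uses $g_1<0$. Since $m_i/m_{i+1}=M^i$ and $m_1\ge M$, Lemma 3 gives
$$\log\frac{X^t_{i+1}}{X^t_i}=\Big(\frac{kt}T-i\Big)\log M+O(1+S_t),\tag{3}$$
$$X_0^t\le\frac CM\exp\Big(\tau\delta kt+\frac\tau2\sum_{s\le t}\langle g,Y^s\rangle\Big).\tag{4}$$
By skew-symmetry, the same holds with $X$ and $Y$ exchanged.

We prove $S_t\le1$ for all $t\le T$ by induction. Suppose $S_{t-1}\le1$, so that $S_t\le3$. Let $h_s=\min_{1\le i<k}|ks/T-i|$. By (3), at every time $s\le t$, each type other than $0$ and $i(s)$ has probability at most $CM^{-h_s}$.

For $s\le T/(2k)$ we have $M^{-h_s}\le M^{-1/2}$. Summing geometric series around each $i$ gives
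$$\sum_{s\le T}M^{-h_s}\le2k+2T/\log M.$$
These two bounds, used for $r\le T/(2k)$ and $r>T/(2k)$ respectively, give $\sum_{s\le r}M^{-h_s}\le Cr/\log M$ for every $r\le T$. Hence, for $r\le t$,
$$\sum_{s\le r}\big(1-Y^s_{i(s)}\big)\le3+\frac{Cr}{\log M},\tag{5}$$
and likewise for $X$.

By (2) and linear interpolation, $\int_0^rg_{\lceil ks/T\rceil}\,ds\le-\varepsilon r$. The sum $\sum_{s\le r}g_{i(s)}$ differs from this integral by at most $2k$. Also $|\langle g,Y\rangle-g_i|\le2(1-Y_i)$. Therefore
$$\sum_{s\le r}\langle g,Y^s\rangle\le-\varepsilon r+C+\frac{Cr}{\log M}.$$
For large $M$, (4) now gives $X_0^r,\,Y_0^r\le CM^{-1}e^{-\tau\varepsilon r/4}$ for all $r\le t$. Thus $S_t\le C/(M\tau\varepsilon)$, which is at most 1 for large $M$. This completes the induction, so (5) holds with $r=T$.

**The residual.** Let each player deviate to type 0. Using (5) and $w_t\le\|W\|_\infty/T$,
$$\epsilon_{\rm sad}(\bar z_w)\ge\frac12\sum_tw_t\langle g,X^t+Y^t\rangle\ge\sum_tw_tg_{i(t)}-C\|W\|_\infty\Big(\frac1T+\frac1{\log M}\Big).$$
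As $T\to\infty$, the last sum tends to $\langle\omega,g\rangle\ge d(W)-2\varepsilon$. Since $E_n$ is nondecreasing in $n$, letting $M\to\infty$ and then $\varepsilon\to0$ proves the theorem. $\square$

The nonincreasing functions form a closed set in $L^1$, so $d(W)=0$ only for nonincreasing profiles. Linear, quadratic and cubic averaging have limiting worst-case residuals $\frac12$, $\frac34$ and $\frac78$. Averaging uniformly over the second half of the run gives the value 1, the largest residual that any point can have. A profile that rises and then falls also fails.

## 4 Extensions

**Other distance-generating functions.** Identify $\Delta^2$ with $[0,1]$. Let $\psi$ be a DGF that is continuous on $[0,1]$, continuously differentiable on $(0,1)$, and symmetric: $\psi(r)=\psi(1-r)$. If $\psi'$ is bounded, then $\Omega<\infty$ and (1) applies. Otherwise $\psi$ is steep, as are the Shannon entropy and the Tsallis entropies of order in $(0,1)$.

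For nondecreasing $w$, let its *tilt* be the excess weight of the second half of the run:
$$\operatorname{tilt}(w)=\sum_{t>\lceil T/2\rceil}w_t-\sum_{t\le\lfloor T/2\rfloor}w_t=\sum_{s=1}^{T-1}(w_{s+1}-w_s)\min\{s,T-s\}.$$
This is the $\ell_1$ distance from $w$ to the constant vector with entries $w_{\lceil T/2\rceil}$, a nearest constant vector. Hence
$$\operatorname{tilt}(w)\le\|w-\mathbf 1/T\|_1\le2\operatorname{tilt}(w).$$

**Theorem 2.** *Let $\psi$ be steep and symmetric. There are $c>0$, depending on $\psi$, and $J,T_0$, depending on $\psi$ and $\tau$, with the following property. For every $T\ge T_0$ there is one $2\times2$ game on which all nondecreasing $w\in\Delta^T$ satisfy*
$$\epsilon_{\rm sad}(\bar z_w)\ge c\operatorname{tilt}(w)-J/T.$$
*Moreover, $E_2(w)=\Theta(\operatorname{tilt}(w)+1/T)$ uniformly over nondecreasing $w\in\Delta^T$ and $T\ge T_0$.*

The proof is in Appendix A.1. For symmetric DGFs on $2\times2$ games, the hypothesis $\Omega<\infty$ of [6] is thus necessary as well as sufficient. Without it, the $t^q$-averages have no uniform rate for any $q>0$.

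**A single instance.** The games above depend on $T$, which leaves open a bound $C/T$ with an instance-dependent $C$. For smooth problems, the next theorem excludes this and every other rate.

**Theorem 3.** *Let $\rho(T)>0$ tend to zero. For each of PDA and MP there is a problem*
$$\mathcal L(u,v,y)=f_1(u)+f_2(v)+\tfrac14\,y\,(u-v),$$
*with $f_1,f_2$ convex and $f_1',f_2'$ $\frac12$-Lipschitz, that has the following property. The variable $(u,v)$ ranges over a rectangle with the Euclidean DGF, and $y$ ranges over $[0,1]\cong\Delta^2$ with the entropy. Started from the center of the domain with $\tau=1$, the uniform average has residual $O(1/T)$, while for every $q>0$ the weights $w_t\propto t^q$ satisfy*
$$\limsup_{T\to\infty}\ \epsilon_{\rm sad}(\bar z_w)/\rho(T)=\infty.$$

The problem depends on neither $T$ nor $q$. It amounts to minimizing the larger of two smooth convex functions in the plane. Other stepsizes are covered by rescaling $\mathcal L$. The proof is in Appendix A.2. It prescribes the trajectory first and recovers $f_1,f_2$ by interpolation, a device familiar from performance estimation [11].

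## 5 The Euclidean setup

When $\Omega$ is finite, the remaining question is whether the factor $q+1$ in (1) comes from the analysis. It does not. The proof is in Appendix A.3.

**Theorem 4.** *For every $q\ge0$ and $\varepsilon>0$ there is a dimension $d$ with the following property. For all large $T$ there is a bilinear problem over two polytopes in $\mathbb R^d$ on which, with Euclidean DGFs, $\tau=1$ and $w_t\propto t^q$,*
$$\epsilon_{\rm sad}(\bar z_w)\ge(1-\varepsilon)\frac{(q+1)\,\Omega}T>0.$$

## 6 Conclusion

Both features that separate (1) from the bound for uniform averaging are necessary. The factor $q+1$ is exact, and replacing the diameter by the radius makes the statement false by a constant. This is consistent with the theorems of [6] and with its experiments, which apply IIAS with Euclidean DGFs. With the entropy, the $O(1/T)$ guarantee can be kept by also maintaining the uniform average and reporting the better of the two. Alternatively, a shifted entropy as in [9] has finite diameter. We have treated constant stepsizes only, and have not determined the exact limiting worst case for a fixed number of strategies.

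## References

[1] A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, online notes, 2019.

[2] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, *Fast last-iterate convergence of learning in games requires forgetful algorithms*, arXiv:2406.10631, 2024.

[3] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, *On separation between best-iterate, random-iterate, and last-iterate convergence of learning in games*, arXiv:2503.02825, 2025.

[4] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal–dual algorithm*, Mathematical Programming, 159 (2016), pp. 253–287.

[5] H. Fang, N. J. A. Harvey, V. S. Portella and M. P. Friedlander, *Online mirror descent and dual averaging: keeping pace in the dynamic case*, Journal of Machine Learning Research, 23 (2022), pp. 1–38.

[6] Y. Gao, C. Kroer and D. Goldfarb, *Increasing iterate averaging for solving saddle-point problems*, arXiv:1903.10646, 2019.

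[7] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, arXiv:2002.00057, 2020.

[8] J. Lazarsfeld, A. Barakat, G. Piliouras, A. Varvitsiotis and A. Wibisono, *When and why is optimistic multiplicative weights slow? The geometry of energy dissipation*, arXiv:2605.13242, 2026.

[9] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM Journal on Optimization, 15 (2004), pp. 229–251.

[10] F. Orabona and D. Pál, *Scale-free online learning*, Theoretical Computer Science, 716 (2018), pp. 50–69.

[11] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Mathematical Programming, 161 (2017), pp. 307–345.

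[12] Z. Zou, *Dimension-dependent best-iterate convergence of optimistic multiplicative weights*, arXiv:2612.26146, 2026.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

**Constants.** The function $p=(\psi')^{-1}$ is an increasing bijection from $\mathbb R$ to $(0,1)$, and $p(-\theta)=1-p(\theta)$. The integral $H(r)=\int_{-\infty}^rp$ is finite, because $H(0)=\psi(0)-\psi(\frac12)$. In particular $rp(-r)\to0$ as $r\to\infty$.

Put $\gamma=p(3)-p(2)$ and $\beta=H(1)/\gamma$. Choose $b\ge3$ so that $\Lambda=b+\beta+4$ satisfies $\Lambda p(-b)\le\gamma/4$. Let
$$a=p(b),\qquad\kappa=\min\{\gamma/(2\Lambda),\ p(b+1)-p(b)\}.$$
Choose $J\ge1$ with $H(2-\tau J)\le\kappa/2$, and an integer $m>J/\kappa$. Choose $\nu_0\ge\max\{4,m,2/\tau\}$ so that $\Lambda\nu\,p(1-\tau\gamma\nu/2)\le\frac12$ for all $\nu\ge\nu_0$.

**The game.** For real $\nu\ge\nu_0$, let $\delta=1/(\tau\nu)\le\frac12$ and
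$$\mathcal L(x,y)=(x-a)(y-\delta),\qquad x,y\in[0,1].$$
Any two of its four payoffs differ by at most 1. Write
$$G_t=\sum_{s\le t}(x^s-a),\qquad Q_t=\tau\sum_{s\le t}y^s,\qquad t_0=\lfloor\Lambda\nu\rfloor.$$
Lemma 3 and $\tau\le1$ give
$$p(t/\nu-Q_t-1)\le x^t\le p(t/\nu+1),\qquad y^t\le p(1+\tau G_t).\tag{6}$$

*Claim 1: $G_t\le-\kappa t$ for $t\le t_0$, and $Q_{t_0}\le\beta+\frac12$.*

For $t\le\nu$, (6) gives $x^t-a\le p(2)-p(3)=-\gamma$. So $G_t\le-\gamma t$ and
$$Q_t\le\tau\sum_{s\ge1}p(1-\tau\gamma s)\le\beta.$$
For $\nu<t\le t_0$, each step raises $G$ by at most $1-a=p(-b)$. Hence
$$G_t\le-\gamma\lfloor\nu\rfloor+\Lambda\nu p(-b)\le-\gamma\nu/2\le-\kappa t.$$
These steps add at most $\Lambda\nu\,p(1-\tau\gamma\nu/2)\le\frac12$ to $Q$.

*Claim 2: if $t>t_0$ and $G_s\le-J$ for all $t_0\le s<t$, then $x^t-a\ge\kappa$.*

By induction on $t$, we have $G_s\le-J-\kappa(t-1-s)$ for $t_0\le s<t$. So
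$$Q_{t-1}-Q_{t_0}\le\tau\sum_{j\ge0}p(1-\tau J-\tau\kappa j)\le H(2-\tau J)/\kappa\le\tfrac12.$$
Thus $Q_t\le\beta+2$. Since $t>\Lambda\nu$, (6) gives $x^t\ge p(\Lambda-\beta-3)=p(b+1)\ge a+\kappa$.

**Tuning the game to the horizon.** The function $h(\nu)=\max_{m\le t\le T}G_t$ is continuous. By Claim 1, $h(T)\le-\kappa m<-J$. For $\nu=\nu_0$, Claim 2 and $G_{t_0}\ge-t_0$ show that $G$ exceeds $-J$ at some time in $(t_0,\,t_0+t_0/\kappa+1]$. So $h(\nu_0)>-J$ for all large $T$.

Choose $\nu\in(\nu_0,T)$ with $h(\nu)=-J$. Since $G_t<-J$ for $m\le t\le t_0$, we have $T>t_0$. By Claim 2, $G$ rises by at least $\kappa$ at every step in $(t_0,T]$, and therefore $G_T=-J$. It follows that $G_T-G_s\ge\kappa(T-s)$ for $s\ge t_0$, and $G_T-G_s\ge\kappa s-J$ for $s\le t_0$. As $J<\kappa m$,
$$G_T-G_s\ge\tfrac\kappa2\min\{s,T-s\}-J\,\mathbf 1_{s<2m}\qquad(0\le s<T).$$

**The residual.** Let $w$ be nondecreasing, $w_0=0$ and $T\ge4m$. Then $w_{2m}\le2/T$, and summation by parts gives
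$$\bar x_w-a=\sum_{s=0}^{T-1}(w_{s+1}-w_s)(G_T-G_s)\ge\frac\kappa2\operatorname{tilt}(w)-\frac{2J}T.$$
The residual is nonnegative and at least $\mathcal L(\bar x_w,1)-\mathcal L(a,\bar y_w)=(1-\delta)(\bar x_w-a)$. This proves the first statement with $c=\kappa/4$.

For $T\ge1/\tau$, consider also the game $\mathcal L=x/(\tau T)$. It has $x^t\ge p(-1)$ for all $t\le T$, so $E_2(w)\ge p(-1)/(\tau T)$. The two lower bounds together give a constant multiple of $\operatorname{tilt}(w)+1/T$. Conversely, Lemma 2 with $v_t\equiv w_{\lceil T/2\rceil}\le2/T$ gives $E_2(w)\le\operatorname{tilt}(w)+4R/(\tau T)$. $\square$

### A.2 Proof of Theorem 3

**Linear modes.** For $\lambda\in(0,\frac14]$, run the primal update on $\lambda u^2/2$ from $u^0=1$, with no constraint and no coupling. The points to be averaged are
$$u^t(\lambda)=(1-\lambda)r_\lambda^{t-1},$$
where $r_\lambda=1-\lambda$ for PDA and $r_\lambda=1-\lambda+\lambda^2$ for MP. For both algorithms,
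$$\frac{1-r_\lambda^t}\lambda-1\le\sum_{s=1}^tu^s(\lambda)\le\frac{1-r_\lambda^t}\lambda.\tag{7}$$

List the points where the gradient is evaluated as $\xi_0(\lambda),\xi_1(\lambda),\dots$ For PDA, $\xi_j=(1-\lambda)^j$. For MP, use the order $\xi_0=1$, $\xi_{2t-1}=\hat u^t=r_\lambda^t$, $\xi_{2t}=u^t$. In both cases
$$\xi_j(\lambda)-\xi_{j+1}(\lambda)\ge\lambda^2(1-\lambda)^j.\tag{8}$$
For MP this follows from $1-r_\lambda\ge\lambda^2$, from $r_\lambda-(1-\lambda)=\lambda^2$, and from $1-\lambda-r_\lambda^2\ge\lambda-3\lambda^2\ge\lambda^2$.

**The planned trajectory.** Let $\varepsilon_k=1/k!$ and $\lambda_0=\frac18$. For $k\ge1$, choose $\lambda_k>0$ so small that
$$\lambda_k\le\lambda_{k-1}(\varepsilon_k/k)^2,\qquad\rho(T)\le\varepsilon_k/k\ \text{ for all }T\ge1/\lambda_k.$$
For a constant $N$ chosen below, define two finite measures on $(0,\frac14]$:

- $\mu_1$ has density $N$, plus an atom of mass $\varepsilon_k$ at $\lambda_k$ for each $k\ge1$.
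- $\mu_2$ has density $N+\lambda^{-1/2}$, plus an atom of mass $2\varepsilon_k$ at $2\lambda_k$ for each $k\ge1$.

The planned primal points are
$$U_j=\int\xi_j\,d\mu_1,\qquad V_j=\int\xi_j\,d\mu_2.$$
Both sequences decrease strictly to 0. The differences $U_j-V_j$ are bounded and do not depend on $N$. At the $t$-th point to be averaged, the difference is
$$\ell_t=\sum_{k\ge1}\varepsilon_k\big(u^t(\lambda_k)-2u^t(2\lambda_k)\big)-\int_0^{1/4}u^t(\lambda)\lambda^{-1/2}\,d\lambda.\tag{9}$$

For $\lambda\le\frac18$ we have $r_{2\lambda}\le r_\lambda$, so (7) gives $\sum_{s\le t}(u^s(\lambda)-2u^s(2\lambda))\le2$. Also $u^t(\lambda)\ge1-\lambda t$, so restricting the integral in (9) to $\lambda\le1/(4t)$ bounds it below by $\frac34t^{-1/2}$. Hence
$$\sum_{s\le t}\ell_s\le C-\tfrac34\sqrt t.$$

The dual update depends only on the differences $u-v$. The planned primal points therefore determine the dual point $y_j$ at which the gradient is evaluated together with $(U_j,V_j)$. As in Lemma 3, its log-odds are $\frac14\sum_{s\le t}\ell_s+O(1)$, with $t=j$ for PDA and $t=\lceil j/2\rceil$ for MP. Thus $y_j\le Ce^{-c\sqrt j}$, where $C,c>0$ do not depend on $N$.

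**Interpolation.** By (8), for $i=1,2$,
$$d^i_j:=\int\lambda(\xi_j-\xi_{j+1})\,d\mu_i\ge N\int_0^{1/4}\lambda^3(1-\lambda)^j\,d\lambda\ge\frac{c'N}{(j+1)^4}.$$
Fix $N$ so large that $\frac14|y_j-y_{j+1}|\le d_j^i$ for all $i$ and $j$. Define
$$f_1'(U_j)=\int\lambda\xi_j\,d\mu_1-\frac{y_j}4,\qquad f_2'(V_j)=\int\lambda\xi_j\,d\mu_2+\frac{y_j}4.$$
Since $\lambda\le\frac14$,
$$0\le f_1'(U_j)-f_1'(U_{j+1})\le2d_j^1\le\tfrac12(U_j-U_{j+1}),$$
and likewise for $f_2'$. The prescribed values tend to 0 as $j\to\infty$.

Extend each $f_i'$ linearly between its nodes, by a constant to the right of them, and by 0 on $(-\infty,0]$. Set $f_i(0)=0$. Then $f_i$ is convex and nonnegative, and $f_i'$ is $\frac12$-Lipschitz. Take the rectangle $[0,2U_0]\times[0,2V_0]$. The coupling has norm $\|K\|=\sqrt2/4$, so $\tau=1$ is admissible.

At $(U_j,V_j,y_j)$, the primal gradient of $\mathcal L$ is exactly $\big(\int\lambda\xi_j\,d\mu_1,\int\lambda\xi_j\,d\mu_2\big)$. Each primal step is therefore the mixture of the steps of the linear modes, and it lands inside the rectangle. By induction, the algorithm follows the planned trajectory. Lemma 1 and convexity give the $O(1/T)$ bound for the uniform average.

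**The weighted averages.** Since $f_i\ge0=f_i(0)$,
$$\epsilon_{\rm sad}(\bar z_w)\ge\mathcal L(\bar u_w,\bar v_w,1)-\mathcal L(0,0,\bar y_w)\ge\tfrac14\sum_tw_t\ell_t.$$
Fix $q>0$. Because $\int_0^\infty s^q(e^{-s}-2e^{-2s})\,ds=\Gamma(q+1)(1-2^{-q})>0$, there is $S\ge1$ with
$$c_q:=(q+1)\int_0^1s^q\big(e^{-Ss}-2e^{-2Ss}\big)\,ds>0.$$
Take $T=T_k=\lceil S/\lambda_k\rceil$ and let $k\to\infty$. By (7) and $w_T\le(q+1)/T$,
$$0\le\sum_tw_tu^t(\lambda)\le\min\Big\{1,\frac{q+1}{T\lambda}\Big\}.$$
The parts of (9) contribute to $\sum_tw_t\ell_t$ as follows.

- The term with index $k$ contributes $(c_q+o(1))\varepsilon_k$, by convergence of Riemann sums.
- The later terms contribute $O(\sum_{j>k}\varepsilon_j)=o(\varepsilon_k)$.
- The earlier terms contribute $O(\lambda_k/\lambda_{k-1})=o(\varepsilon_k)$.
- The integral contributes $O(T_k^{-1/2})=O(\sqrt{\lambda_k})=o(\varepsilon_k)$.

So the residual at time $T_k$ is at least $(c_q/4-o(1))\varepsilon_k$, while $\rho(T_k)\le\varepsilon_k/k$. $\square$

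### A.3 Proof of Theorem 4

Let $d=2^N$, and index the coordinates by sign vectors $j\in\{\pm1\}^N$. Let $\omega_j$ be the sum of the entries of $j$. Put $B=\operatorname{diag}(\omega_j)$, $K=B/T$, $f=0$ and $x^0=y^0=d^{-1/2}\mathbf 1$.

The system $\dot x=-By$, $\dot y=Bx$ with this initial point has the solution
$$x_j(s)=d^{-1/2}(\cos\omega_js-\sin\omega_js),\qquad y_j(s)=d^{-1/2}(\cos\omega_js+\sin\omega_js).$$
Averaging over the signs gives
$$\langle x(s),x(r)\rangle=\langle y(s),y(r)\rangle=\cos^N(s-r).$$
This is nonnegative for $s,r\in[0,1]$. So each of the two curves has squared diameter at most 2 on $[0,1]$.

Fix $N$ and run the algorithm for $T$ steps without constraints. Each step is a linear map that agrees with the flow over time $1/T$ up to $O(T^{-2})$. Hence $z^t$, and also $\hat z^t$ for MP, equals $z(t/T)+O(1/T)$ uniformly in $t\le T$.

Let $\mathcal X$ and $\mathcal Y$ be the convex hulls of the $x$-parts and $y$-parts of all these points, including $z^0$. The constrained algorithm has the same trajectory, and $0<\Omega\le2+O(1/T)$. Deviating to the last iterate $(x^T,y^T)$ gives
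$$\begin{aligned}\liminf_{T\to\infty}T\,\epsilon_{\rm sad}(\bar z_w)&\ge\int_0^1(q+1)s^q\big(\langle Bx(s),y(1)\rangle-\langle Bx(1),y(s)\rangle\big)\,ds\\&=(q+1)\int_0^1s^q\,\frac{d}{ds}\langle z(s),z(1)\rangle\,ds\\&=2(q+1)\int_0^1s^q\,d\big(\cos^N(1-s)\big).\end{aligned}$$
As $N\to\infty$, the measure $d(\cos^N(1-s))$ on $[0,1]$ converges weakly to a unit mass at $s=1$. The right side therefore tends to $2(q+1)$. Choosing $N$ large, and then $T$ large, proves the theorem. $\square$
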